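# Inverse 1-center location on unweighted trees: an optimal algorithm for the absolute problem and a subquadratic algorithm for the vertex problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse absolute (or vertex) 1-center location problem asks for a cheapest change of the edge lengths that turns a given vertex $s$ into an absolute (or a vertex) 1-center. We study it on trees with $n$ edges, equal vertex weights, linear modification costs and bounds on the modifications. Edges may be shortened to length zero. Alizadeh and Burkard solved the absolute problem in $O(n^2r)$ time and the vertex problem in $O(n^2r_v)$ time, where $r$ and $r_v$ can be of order $n$. We solve the absolute problem in $O(n\log n)$ time, and obtain the same bound for the vertex problem when all lengths must stay positive. Both bounds are optimal for algebraic computation trees, even with unit costs. The general vertex problem is solved in $O(n\sqrt{\rho\,\alpha(\rho)}\log n)$ time, where $\rho\le\min\{r_v,n\}$ and $\alpha$ is the inverse Ackermann function. The resulting worst-case exponent $3/2$ cannot be lowered by a combinatorial algorithm unless the combinatorial Boolean matrix multiplication conjecture fails.

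**Keywords:** center location, inverse optimization, tree networks, matrix searching, lower bounds

## 1 Introduction

A 1-center of a network is a location whose largest distance to a vertex is as small as possible. One speaks of an *absolute* 1-center if every point of every edge is a possible location, and of a *vertex* 1-center if only vertices are. On trees both can be found in linear time, as shown by Handler [13] for equal vertex weights and by Megiddo [16] for arbitrary weights. In the *inverse* problem the facility already stands at a vertex $s$, and the edge lengths are to be changed as cheaply as possible so that this location becomes optimal.

Cai, Yang and Zhang [9] showed that the inverse problem is $\mathcal{NP}$-hard on directed graphs. For unweighted trees, Yang and Zhang [19] solved the vertex problem in $O(n^2\log n)$ time when all lengths stay positive. The work closest to ours is that of Alizadeh and Burkard [2]. They reduced both problems to balancing the heights of two rooted trees, which they did in $O(n^2)$ time. When edges next to $s$ can be contracted to length zero, the topology of the tree changes and the balancing is repeated. This gives $O(n^2r)$ time for the absolute problem [2, Theorem 5.4] and $O(n^2r_v)$ time for the vertex problem [2, Theorem 6.4]. Here $r$ is the compressed depth and $r_v$ the minimal repeat number. Both bounds are cubic in the worst case, and we know of no better ones for arbitrary linear costs.

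Faster methods exist for other cost models. Alizadeh, Burkard and Pferschy [4] obtained $O(n\log n)$ time when lengths may only grow. For uniform costs, Alizadeh and Burkard [3] obtained $O(n\log n)$ time for the absolute problem and for the vertex problem with positive lengths, and $O(r_vn\log n)$ time for the general vertex problem. Nguyen and Sepasian [17] treated the Chebyshev norm and the bottleneck Hamming distance in $O(n\log n)$ time without topology changes and in $O(n^2)$ time with them.

In this article we prove the following bounds for unweighted trees with arbitrary nonnegative cost coefficients. The parameter $\rho\le\min\{r_v,n\}$ is defined in Section 2, and $\alpha\ge1$ denotes the inverse Ackermann function.

| Problem | Bound in [2] | This article |
|---|---|---|
| absolute, no topology change | $O(n^2)$ | $\Theta(n\log n)$ |
| absolute, general | $O(n^2r)$ | $\Theta(n\log n)$ |
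| vertex, positive modified lengths | $O(n^2)$ | $\Theta(n\log n)$ |
| vertex, general | $O(n^2r_v)$ | $O(n\sqrt{\rho\,\alpha(\rho)}\log n)$ |

The algorithms are deterministic, and arithmetic operations and comparisons take unit time. The lower bounds refer to algebraic computation trees. They hold for unit costs, so they also show that the $O(n\log n)$ bounds of [3] are optimal in that model.

We build on several earlier ideas. The principle of lowering one subtree while lengthening a single path is taken from [2, 19]. Section 3 adapts the method of Booth and Tarjan [7] for flows in series-parallel networks, which already appears in the inverse location literature [12, 19]. Search trees for the cost of lengthening paths were used in [4]. What is new is the treatment of all paths and all topology changes in one computation, together with the lower bounds.

Section 2 reduces both problems to a minimization over pairs consisting of a contracted path and a lengthened path. Section 3 computes the height reduction costs of all subtrees, and Section 4 uses them to evaluate any pair in logarithmic time. Section 5 contains the algorithm and the lower bound for the absolute problem. Section 6 treats the vertex problem and shows that it encodes the search for a heaviest triangle in a graph with $\Theta(\sqrt n)$ vertices.

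## 2 Problem statement and solution ideas

### 2.1 Problem statement

Let $T$ be a tree with $n\ge1$ edges, rooted at the prespecified vertex $s$. Each edge $e$ has a length $\ell(e)>0$, bounds $\ell^+(e)\ge0$ and $0\le\ell^-(e)\le\ell(e)$, and cost coefficients $c^+(e),c^-(e)\ge0$. A length function $x$ is *admissible* if $\ell-\ell^-\le x\le\ell+\ell^+$. With $t_+=\max\{t,0\}$, its cost is
$$\sum_{e}\Big(c^+(e)\,(x(e)-\ell(e))_+ + c^-(e)\,(\ell(e)-x(e))_+\Big).$$

We write $d_x$ for the distance under $x$, $x(P)$ for the length of a path $P$, and $h_x(S)$ for the height of a rooted tree $S$. The subtree formed by a vertex $v$ and its descendants is $T_v$. The *eccentricity* of a point is its largest distance to a vertex.

The *inverse absolute 1-center location problem* asks for a cheapest admissible $x$ under which no point of $T$ has smaller eccentricity than $s$. In the *inverse vertex 1-center location problem*, $s$ is compared with vertices only. The optimal value is denoted by $\mathrm{OPT}$, and it is $\infty$ for an infeasible instance.

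### 2.2 Optimality criteria and candidate pairs

Fix a longest path $s=v_0,v_1,\dots,v_p$ from $s$ with respect to $\ell$. We call it the *spine* and put $e_i=v_{i-1}v_i$. Note that $v_p$ is a leaf. Let $B_i$ be the component containing $v_i$ after the spine edges have been deleted. For a vertex $z$ of $B_i$, let $j(z)=i$, let $P_z$ be the path from $v_i$ to $z$, and let $a(z)=\ell(P_z)$. The choice of the spine gives
$$a(z)\le d_\ell(v_{j(z)},v_p).\tag{1}$$

The following lemma is a version of the criteria of Handler [13] and of Yang and Zhang [19] that allows edges of length zero.

**Lemma 2.1** *Let $0\le i<p$ and $x(e_1)=\dots=x(e_i)=0$. Put $\xi=x(e_{i+1})$ and $\zeta=h_x(T_{v_{i+1}})$, and let $\nu$ be the largest distance from $s$ to a vertex outside $T_{v_{i+1}}$.*

*(a) If $\nu=\xi+\zeta$, then $s$ is an absolute 1-center. If $\zeta\le\nu\le\xi+\zeta$, then $s$ is a vertex 1-center.*

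*(b) Let $\xi>0$. If $s$ is an absolute 1-center, then $\nu\ge\xi+\zeta$. If $s$ is a vertex 1-center, then $\nu\ge\zeta$.*

**Proof.** Distances from $s$ and from $v_i$ coincide, and $s$ has eccentricity $\max\{\nu,\xi+\zeta\}$.

(a) If $\nu=\xi+\zeta$, then two vertices are at distance $2\nu$, so every point has eccentricity at least $\nu$. For the second claim, vertices outside $T_{v_{i+1}}$ have eccentricity at least $\xi+\zeta$, and vertices inside have eccentricity at least $\xi+\nu\ge\xi+\zeta$.

(b) The point of $e_{i+1}$ at distance $\varepsilon\in(0,\xi]$ from $v_i$ has eccentricity $\max\{\nu+\varepsilon,\xi+\zeta-\varepsilon\}$. If $\nu<\xi+\zeta$, this is below $\xi+\zeta$ for small $\varepsilon$. If $\nu<\zeta$, it is below $\xi+\zeta$ for $\varepsilon=\xi$. ∎

Put $\beta_i=\max\{a(z):j(z)\le i\}$. Let $\ell_i$ arise from $\ell$ by giving $e_1,\dots,e_i$ length zero, and let $C_i=\sum_{k\le i}c^-(e_k)\ell(e_k)$.

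**Definition 2.2** *An index $i\in\{0,\dots,p-1\}$ is* active *if $\ell_i$ is admissible and $\beta_i\le d_\ell(v_i,v_p)$. The number of active indices is $\rho$.*

The index $0$ is active, and both conditions pass from $i$ to $i-1$. So the active indices are $0,\dots,\rho-1$.

To compare $\rho$ with $r_v$, let $i\ge1$ be active. Then every longest path from $s$ passes through $v_i$. Contracting $e_1,\dots,e_i$ lowers the branch containing the spine by the full amount $d_\ell(s,v_i)$ and leaves it at least as high as the other branches at $s$. Hence $v_i$ satisfies conditions (18) and (19) of [2], and $\rho\le r_v$ by [2, Definition 6.3].

For each $i<p$ we define a rooted tree $S_i$, and for active $i$ we define the *candidate pairs* $(i,z)$.

- In the **absolute problem**, $S_i$ consists of $e_{i+1}$ and $T_{v_{i+1}}$ and is rooted at $v_i$. The pair $(i,z)$ is a candidate if $j(z)=i$.
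- In the **vertex problem**, $S_i=T_{v_{i+1}}$. The pair $(i,z)$ is a candidate if $j(z)\le i$.

In both cases let $h_i=h_\ell(S_i)$. An admissible $x$ *serves* $(i,z)$ if
$$x(e_1)=\dots=x(e_i)=0\quad\text{and}\quad h_x(S_i)\le x(P_z).\tag{2}$$
Let $\mu(i,z)$ be the least cost of such an $x$, or $\infty$ if there is none. For a candidate pair, the three edge sets occurring in (2) are disjoint.

**Proposition 2.3** *In both problems, $\mathrm{OPT}$ is the minimum of $\mu(i,z)$ over the candidate pairs. A length function that serves a candidate pair can be turned in $O(n)$ time into a feasible solution of no greater cost.*

**Proof.** Let $x$ be a feasible solution. We first find a candidate pair whose value is at most the cost of $x$. Let $k\le p-1$ be maximal with $x(e_1)=\dots=x(e_k)=0$.

If $x(e_{k+1})=0$, then $k=p-1$ and $h_x(S_k)=0$, so (2) holds for $i=k$ and $z=v_k$. Otherwise, let $z$ be farthest from $s$ among the vertices outside $T_{v_{k+1}}$, and apply Lemma 2.1(b). In the vertex problem it gives (2) with $i=k$. In the absolute problem it shows that $z$ is farthest from $s$ in all of $T$, so (2) holds with $i=j(z)$.

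If this index $i$ is active, we are done. If not, then $\rho\le i\le p-1$. Thus $\ell_\rho$ is admissible and costs no more than $x$. Since $\rho$ is not active, $\beta_\rho>d_\ell(v_\rho,v_p)$. Let $z'$ attain $\beta_\rho$. By (1) we have $j(z')<\rho$. Under $\ell_\rho$ the vertex $z'$ is farthest from $s$, so $\ell_\rho$ serves the candidate pair $(j(z'),z')$.

Conversely, let $x$ serve a candidate pair $(i,z)$. If $\beta_i\ge h_i$, then $h_i\le\beta_i\le d_\ell(v_i,v_p)$. By Lemma 2.1(a), $\ell_i$ is feasible, and it costs no more than $x$.

Suppose that $\beta_i<h_i$. Replace $x$ by $\min\{x,\ell\}$ on $S_i$, by $\max\{x,\ell\}$ on $P_z$, and by $\ell_i$ elsewhere. This preserves (2) and does not raise the cost. Put $h=\max\{\beta_i,h_x(S_i)\}\le h_i$. Starting from $\ell_i$, perform two independent motions:

1. Move the lengths on $S_i$ linearly towards $x$ until the height of $S_i$ equals $h$.
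2. Move the lengths on $P_z$ linearly towards $x$ until the quantity $\nu$ of Lemma 2.1 equals $h$.

The first motion reaches its target because $h_x(S_i)\le h\le h_i$. The second does because $\nu$ starts at $\beta_i\le h$ and would end at no less than $\max\{\beta_i,x(P_z)\}\ge h$. In each motion all distances are monotone affine functions of the parameter, so the stopping point is found in $O(n)$ time. The result is feasible by Lemma 2.1(a). Every length lies between its values under $\ell$ and $x$, so the cost has not increased. ∎

## 3 Height reduction for all subtrees

A *profile* is a function $f:\mathbb R\to[0,\infty]$ described by a finite sequence of *pieces* with widths $w_k>0$ and slopes $0\le c_1\le c_2\le\cdots$. It vanishes on $(-\infty,0]$, runs continuously through its pieces on $[0,W]$, where $W=\sum_kw_k$ is its *width*, and is infinite beyond $W$. Profiles are convex and nondecreasing. We write $\langle w,c\rangle$ for the profile with one piece of width $w$ and slope $c$, or with no piece if $w=0$. The infimal convolution
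$$(f\,\square\,g)(D)=\min\{f(\delta)+g(\eta):\delta+\eta=D\}$$
of two profiles is the profile obtained by merging their pieces in order of slope.

For a rooted subtree $S$, let $f_S(\delta)$ be the least cost of admissible lengths on $S$ that give it height at most $h_\ell(S)-\delta$. For a single vertex this is the profile without pieces. If $S$ arises by placing an edge $e$ above the root of $S'$, then
$$f_S=f_{S'}\,\square\,\langle\ell^-(e),c^-(e)\rangle.\tag{3}$$
If $S$ arises by identifying the roots of $S'$ and $S''$, and $\sigma=h_\ell(S')-h_\ell(S'')\ge0$, then
$$f_S(\delta)=f_{S'}(\delta)+f_{S''}(\delta-\sigma).\tag{4}$$
We use (4) only when both trees have an edge. By induction, $f_S$ is a profile with at most $2m-1$ pieces if $S$ has $m\ge1$ edges.

We store the pieces of a profile, in order, at the leaves of a 2-3 tree. With $c_0=0$, the $k$-th leaf holds the triple $(w_k,\ c_k-c_{k-1},\ w_k(c_k-c_{k-1}))$. An inner node holds the product of its leaves under the associative operation
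$$(w,c,A)\cdot(w',c',A')=(w+w',\ c+c',\ A+A'+cw').$$
The product of the first $k$ leaves consists of the right endpoint of the $k$-th piece, its slope, and the value of $f$ at that endpoint. While descending from the root we therefore know these three numbers at every boundary between siblings, at constant cost per node.

Consequently, each of the following takes $O(\log n)$ time: evaluating $f$, searching by position or slope, inserting a piece, and shortening or deleting the last piece. Updates copy the nodes they would change, so all earlier profiles remain available. This is the usual path-copying method, see [11].

For (4) we need a batched update, in the manner of the merging algorithm of Brown and Tarjan [8].

**Lemma 3.1** *Let $f$ be a stored profile with $M$ pieces and width $W$. Given $0\le\delta_1<\dots<\delta_m<W$ and $\gamma_1,\dots,\gamma_m\ge0$, where $m\ge1$, the profile $f(\delta)+\sum_k\gamma_k(\delta-\delta_k)_+$ can be stored in $O(m\log(2+M/m))$ time.*

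**Proof.** For each $k$ we split the piece containing $\delta_k$, unless a piece already starts there, and add $\gamma_k$ to the slope increment of the piece starting at $\delta_k$. No other leaf changes.

The affected leaves are found in one left-to-right traversal that enters a node only if its interval contains the next position $\delta_k$. Let $n_t$ be the number of visited nodes at height $t$. Then $n_t\le\min\{m,M/2^t\}$, so $\sum_tn_t=O(m\log(2+M/m))$.

Now rebuild the visited nodes from the bottom up. A node that has $d\ge2$ children at this point is replaced by $\lfloor d/2\rfloor$ nodes with two or three children each. If the number of nodes at height $t$ grows by $q_t$, then $q_0\le m$ and $q_{t+1}\le(q_t+n_{t+1})/2$. Hence $\sum_tq_t\le2m+\sum_tn_t$. Any levels needed above the old root shrink geometrically. Each new triple takes constant time. ∎

We build $T$ from its leaves by $O(n)$ steps of types (3) and (4). A step of type (3) is one insertion. A step of type (4) is carried out as follows.

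1. If $\sigma>0$, put a piece of width $\sigma$ and slope zero in front of $f_{S''}$.
2. Cut the wider profile down to the width of the other, by deleting pieces from its end and shortening at most one piece.
3. List the starting points and slope increments of the profile whose tree has fewer edges. Add them to the other profile by Lemma 3.1.

Each step raises the total number of pieces in the current profiles by at most one. So there are $O(n)$ deletions in all, and everything except item 3 takes $O(n\log n)$ time.

If the two trees have $m_1\le m_2$ edges, item 3 takes $O(m_1\log((m_1+m_2)/m_1))$ time. Charge $\log((m_1+m_2)/m_1)$ to every edge of the smaller tree. Each charge is the logarithm of the factor by which the tree containing the edge grows, so the charges to one edge sum to at most $\log n$.

To recover optimal lengths for a given $\delta$, we unwind the construction. At a step (4) we pass on $\delta$ and $\delta-\sigma$. At a step (3) we have recorded the position $\pi$ at which the new piece starts. We shorten $e$ by $y=\min\{\ell^-(e),(\delta-\pi)_+\}$ and pass on $\delta-y$. This proves the following theorem.

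**Theorem 3.2** *The profiles of all trees $T_v$, with and without the edge above $v$, can be computed and stored in $O(n\log n)$ total time. Lengths attaining any given finite value of one of these profiles can then be found in $O(n)$ time.*

## 4 Balancing a tree against a path

Let $g_z(\eta)$ be the least cost of lengthening $P_z$ by at least $\eta$. If $z$ lies on the spine, then $g_z$ is the profile without pieces. Otherwise $g_z=g_u\,\square\,\langle\ell^+(e),c^+(e)\rangle$, where $e$ joins $z$ to its parent $u$. All profiles $g_z$ are thus stored in $O(n\log n)$ time.

Since the edge sets in (2) are disjoint, every candidate pair satisfies
$$\mu(i,z)=C_i+(f_{S_i}\,\square\,g_z)(h_i-a(z)).\tag{5}$$
We need only one value of this convolution. It can be found without merging the profiles, by the rule familiar from selection in two sorted lists.

**Lemma 4.1** *Given stored profiles $f,g$ with $O(n)$ pieces and a number $D$, the value $(f\,\square\,g)(D)$ can be found in $O(\log n)$ time, together with an optimal split $D=\delta+\eta$ if the value is finite.*

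**Proof.** The task is immediate if $D\le0$, if $D$ exceeds the sum of the widths, or if one profile has no piece. Otherwise we maintain intervals $I$ and $J$ such that some optimal split lies in $I\times J$. Each interval is spanned by a run of consecutive siblings in its 2-3 tree. We start with the two roots, and a run consisting of one inner node is replaced by the children of that node.

Suppose that neither run is a single leaf. Choose boundaries between siblings, $\delta_0$ inside $I$ and $\eta_0$ inside $J$. Let $\sigma$ and $\tau$ be the slopes of the pieces of $f$ and $g$ ending there. By symmetry assume $\sigma\le\tau$.

If a split has $\delta<\delta_0$ and $\eta>\eta_0$, then raising $\delta$ and lowering $\eta$ until one of them meets its boundary does not increase the cost. Hence some optimal split in $I\times J$ has $\delta\ge\delta_0$ or $\eta\le\eta_0$. If $\delta_0+\eta_0\le D$, the second alternative implies the first, and we discard the part of $I$ left of $\delta_0$. Otherwise the first implies the second, and we discard the part of $J$ right of $\eta_0$.

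There are at most two such steps per level of each tree. So after $O(\log n)$ steps one run, say that of $J$, is a single piece, with some slope $\tau$. It remains to minimize $f(\delta)-\tau\delta$ over $I\cap(D-J)$. One search finds a point where the slope of $f$ passes $\tau$, and we project this point onto the interval. ∎

Combining (5) with Theorem 3.2 and Lemma 4.1 gives the tool used in the rest of the article.

**Theorem 4.2** *After $O(n\log n)$ preprocessing time, the value $\mu(i,z)$ of any candidate pair can be computed in $O(\log n)$ time. If it is finite, a cheapest length function serving the pair can be found in $O(n)$ time.*

## 5 Inverse absolute 1-center location problem

### 5.1 An algorithm for the general problem

In the absolute problem a vertex $z$ belongs to at most one candidate pair, namely $(j(z),z)$. Topology changes therefore cause no repeated work.

**Algorithm 1** (inverse absolute 1-center problem)

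1. Find the spine, the active indices, and the numbers $j(z)$, $a(z)$, $h_i$ and $C_i$.
2. Store the profiles $f_{S_i}$ and $g_z$.
3. Compute $\mu(i,z)$ for every candidate pair.
4. If all values are infinite, report infeasibility. Otherwise take a pair of least value, find a cheapest length function serving it, and convert this function as in Proposition 2.3.

The algorithm is correct by Proposition 2.3. Steps 1 and 4 take $O(n)$ time. There are at most $n+1$ candidate pairs, so Steps 2 and 3 take $O(n\log n)$ time by Theorem 4.2. We have proved our first main result.

**Theorem 5.1** *On an unweighted tree with $n$ edges, Algorithm 1 solves the inverse absolute 1-center location problem in $O(n\log n)$ time, whether or not topology changes are allowed.*

### 5.2 A matching lower bound

We use the theorem of Ben-Or [6]. It states that there are constants $k_1,k_2>0$ such that every algebraic computation tree deciding membership in a subset of $\mathbb R^m$ with $N$ connected components has depth at least $k_1\log N-k_2m$. Our construction also covers the vertex problem.

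**Theorem 5.2** *Every algebraic computation tree that computes $\mathrm{OPT}$ for the inverse absolute (or vertex) 1-center location problem on trees with $n$ edges has depth $\Omega(n\log n)$. This holds even if all cost coefficients equal $1$ and all admissible lengths are positive.*

**Proof.** Let $\kappa=1$ for the absolute problem and $\kappa=0$ for the vertex problem. For $m\ge2$ and $k=1,\dots,m$ put
$$u_k=k-\tfrac12,\qquad \tau_k=\sum_{j=k}^m(j-u_k)=\tfrac12(m-k+1)^2 .$$
Then $u_k+\tau_k<m^2$. For $y\in[0,m+1]^m$ consider the following tree with $2m+1$ edges and unit costs.

- An edge $sv$ has length $1$ and cannot be changed.
- At $v$ there are $m$ pendant edges of lengths $m^2+y_j$. They can only be shortened, down to $m^2$.
- At $s$ there are pendant edges $sz_k$ of lengths $\kappa+u_k+\tau_k$. They can only be lengthened, up to $m^2+\kappa+u_k$.

The spine starts with $sv$, so $\rho=1$. We have $\mu(0,s)=\infty$. Writing the common height as $m^2+\kappa+u$ gives
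$$\mu(0,z_k)=\min_{0\le u\le u_k}\Big(\sum_j(y_j-u)_+ + m^2+u-u_k-\tau_k\Big).$$

Let $\pi$ be a permutation, and suppose that $y_{\pi(j)}=j+\varepsilon_j$ with $|\varepsilon_j|<\frac12$ for all $j$. Since $y_{\pi(m)}>u_m$, the expression in parentheses is nonincreasing in $u$. Hence $\mu(0,z_k)=m^2+E_k$, where $E_k=\sum_{j\ge k}\varepsilon_j$. So $\mathrm{OPT}\ge m^2$ holds exactly when all $E_k$ are nonnegative. Moreover,
$$\sum_jy_j^2-\sum_jj^2=\sum_j\varepsilon_j^2+2\sum_kE_k .$$
It follows that each of the $m!$ permutations of $(1,\dots,m)$ is an isolated point of
$$Y=\Big\{y\in[0,m+1]^m:\ \mathrm{OPT}(y)\ge m^2,\ \sum_jy_j^2\le\sum_jj^2\Big\}.$$
Membership in $Y$ can be decided by computing $\mathrm{OPT}$ and performing $O(m)$ further operations. Ben-Or's theorem now gives the bound $\Omega(m\log m)$. For an even number of edges, add at $s$ an unchangeable pendant edge of length $1$, which does not affect $\mathrm{OPT}$. ∎

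## 6 Inverse vertex 1-center location problem

### 6.1 Positive modified edge lengths

Algorithm 1 also solves the vertex problem if it is run with the trees $S_i$ and the candidate pairs of that problem. If $\ell^-(e)<\ell(e)$ for all edges, then $\rho=1$, and again there are at most $n+1$ pairs. Together with Theorem 5.2 this yields the following.

**Theorem 6.1** *On an unweighted tree with $n$ edges, the inverse vertex 1-center location problem with positive modified edge lengths can be solved in $O(n\log n)$ time. This is optimal for algebraic computation trees.*

### 6.2 The general problem

In general there can be $\Theta(n\rho)$ candidate pairs, because $S_i$ does not contain $e_{i+1}$ and it may pay to contract the spine beyond $v_{j(z)}$. We show that most pairs need not be evaluated.

Let $F_i(h)=f_{S_i}(h_i-h)$ be the least cost of giving $S_i=T_{v_{i+1}}$ height at most $h$. This function is convex and nonincreasing.

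**Lemma 6.2** *If $i<i'$ and $h\le h'$, then $F_i(h')+F_{i'}(h)\le F_i(h)+F_{i'}(h')$.*

**Proof.** We may assume that the right side is finite. Let $x$ attain $F_i(h)$, and put $d=d_x(v_{i+1},v_{i'+1})\ge0$. Under $x$ the subtree $S_{i'}$ has height at most $h-d$. So $F_{i'}$ is finite on $[h-d,\infty)$, and $x$ spends at least $F_{i'}(h-d)$ on this subtree.

Replace $x$ on $S_{i'}$ by lengths attaining $F_{i'}(h'-d)$. Then $S_i$ has height at most $h'$, and therefore
$$F_i(h')-F_i(h)\le F_{i'}(h'-d)-F_{i'}(h-d)\le F_{i'}(h')-F_{i'}(h).$$
The last inequality holds by convexity. ∎

**Clusters.** Let $R$ be the tree formed by $B_0,\dots,B_{\rho-1}$ and $e_1,\dots,e_{\rho-1}$. Fix an integer $b$ with $1\le b\le\rho$. Cutting an Euler tour of $R$ into walks of $b$ steps, the last possibly shorter, covers the vertices of $R$ by $O(n/b)$ subtrees with at most $b$ edges each. We call them *clusters*.

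Consider a cluster $Q$. Let $u$ be its vertex closest to $s$, and let $j_Q$ be the largest value of $j$ on $Q$. Since $Q$ is connected, $j(z)\ge j_Q-b$ for all $z\in Q$. Thus only $O(b^2)$ candidate pairs $(i,z)$ have $z\in Q$ and $i<j_Q$. The other candidate pairs with $z\in Q$ form the full product $\{j_Q,\dots,\rho-1\}\times V(Q)$.

For $z\in Q$, the path $P_z$ consists of the edges of $P_u$ followed by a path $P'_z$ inside $Q$. If $u$ is on the spine, then $P_u$ has no edges and $P'_z=P_z$. Let $G(t)$ and $\Gamma_z(t)$ be the least costs of making $P_u$ and $P'_z$, respectively, at least $t$ long. For $j_Q\le i<\rho$ define
$$K_i(t)=C_i+\min_y\big(F_i(t+y)+G(y)\big)=C_i+(f_{S_i}\,\square\,g_u)(h_i-a(u)-t).$$
The function $K_i$ is nonincreasing, and Lemma 4.1 evaluates it in $O(\log n)$ time. From (2) we obtain
$$\mu(i,z)=\min_{t\ge0}\big(K_i(t)+\Gamma_z(t)\big).\tag{6}$$

**Lemma 6.3** *Let $j_Q\le i<i'<\rho$ and $t<t'$. If $K_{i'}(t')\le K_i(t')$, then $K_{i'}(t)\le K_i(t)$. Infinite values are allowed.*

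**Proof.** We may assume that $K_i(t)$ is finite. Then $K_i(t')$ and $K_{i'}(t')$ are finite too, and it suffices to prove
$$K_i(t')+K_{i'}(t)\le K_i(t)+K_{i'}(t').\tag{7}$$
Let $y$ attain the minimum in $K_i(t)$, and let $y'$ attain it in $K_{i'}(t')$.

If $t+y\le t'+y'$, use $y'$ in $K_i(t')$ and $y$ in $K_{i'}(t)$. The sum of the $G$-terms is unchanged, and Lemma 6.2 gives (7).

Otherwise $y-y'>\Delta$, where $\Delta=t'-t$. Use $y-\Delta$ in $K_i(t')$ and $y'+\Delta$ in $K_{i'}(t)$. Now the $F$-terms are unchanged, and convexity gives $G(y-\Delta)+G(y'+\Delta)\le G(y)+G(y')$. ∎

Let $\iota(t)$ be the largest index in $\{j_Q,\dots,\rho-1\}$ that minimizes $K_i(t)$. By Lemma 6.3, $\iota$ is nonincreasing. The lemma also says that a matrix with entries $K_i(t)$, with rows in decreasing order of $t$ and columns in increasing order of $i$, is *totally monotone* when ties are decided for the right column. That is, once a column beats a column to its left, it does so in all later rows.

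We use two known results.

- All row minima of a totally monotone matrix with $m$ rows and $m'$ columns can be found with $O(m+m')$ operations and entry evaluations (Aggarwal et al. [1]).
- The lower envelope of $k$ line segments has $O(k\alpha(k))$ pieces (Hart and Sharir [14]) and can be computed in $O(k\log k)$ time (Hershberger [15]).

Let $U_z$ be the largest admissible length of $P'_z$. The graph of $\Gamma_z$ on $[-1,U_z]$ consists of at most $b+1$ segments, which are found by sorting the edges of $P'_z$ by $c^+$. Beyond $U_z$ the function is infinite.

In $O(b^2\log(b+1))$ time we compute the lower envelope of all these segments, breaking ties between collinear segments by a fixed order. We obtain points $-1=t_0<t_1<\dots<t_m=\max_zU_z$ with $m=O(b^2\alpha(b))$, and vertices $z_1,\dots,z_m\in Q$, such that
$$\Gamma_{z_k}(t)=\min_{z\in Q}\Gamma_z(t)\qquad\text{for }t_{k-1}<t\le t_k.\tag{8}$$
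The right endpoint can be included because every $\Gamma_z$ is left-continuous.

**Lemma 6.4** *If the minimum of $\mu$ over $\{j_Q,\dots,\rho-1\}\times V(Q)$ is finite, then it is attained by one of the pairs*
$$(i,z_k)\quad\text{with}\quad1\le k\le m,\quad\iota(t_k)\le i\le\iota(t_{k-1}).\tag{9}$$
*There are at most $m+\rho$ such pairs.*

**Proof.** Take an optimal pair and a number $t\ge0$ attaining (6) for it. The value is finite, so $t_{k-1}<t\le t_k$ for some $k$. By (8) and the definition of $\iota$, the pair $(\iota(t),z_k)$ is optimal as well. It is listed in (9) because $\iota$ is nonincreasing. Finally, $\sum_k(\iota(t_{k-1})-\iota(t_k)+1)\le m+\rho$. ∎

**Algorithm 2** (general inverse vertex 1-center problem)

1. Perform Steps 1 and 2 of Algorithm 1 for the vertex problem.
2. Form the clusters with $b=\lceil\sqrt{\rho/\alpha(\rho)}\,\rceil$.
3. For every cluster $Q$:
   - evaluate the candidate pairs with $z\in Q$ and $i<j_Q$;
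   - compute the envelope (8);
   - find $\iota(t_0),\dots,\iota(t_m)$ by matrix searching;
   - evaluate the pairs (9).
4. Perform Step 4 of Algorithm 1 on the evaluated pairs.

Every candidate pair has its vertex in some cluster. So the algorithm is correct by Lemma 6.4 and Proposition 2.3. One cluster takes $O((b^2\alpha(b)+\rho)\log n)=O(\rho\log n)$ time, and there are $O(n/b)$ clusters. The remaining steps take $O(n\log n)$ time. This proves our second main result.

**Theorem 6.5** *On an unweighted tree with $n$ edges, Algorithm 2 solves the general inverse vertex 1-center location problem in $O(n\sqrt{\rho\,\alpha(\rho)}\log n)$ time, where $\rho\le\min\{r_v,n\}$. In particular, it takes $O(n^{3/2}\sqrt{\alpha(n)}\log n)$ time.*

### 6.3 A reduction from the heaviest triangle problem

We now give a reason for the exponent $3/2$. Let $w_1(k,y)$, $w_2(k,t)$ and $w_3(y,t)$ be integers in $[0,W]$, where $W\ge1$, $1\le k,y\le q$ and $0\le t<q$. They are the edge weights of a complete tripartite graph, whose heaviest triangle has weight
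$$\omega=\max_{k,y,t}\big(w_1(k,y)+w_2(k,t)+w_3(y,t)\big).$$

**Theorem 6.6** *In $O(q^2)$ time one can construct an instance of the inverse vertex 1-center location problem with $3q^2+1$ edges, and with integer data polynomially bounded in $q$ and $W$, from whose optimal value $\omega$ is obtained by an affine transformation and rounding.*

**Proof.** We first express $\omega$ through concave functions. Put
$$\Lambda=3W,\quad A(y)=\Lambda y(2q+1-y),\quad\gamma=2\Lambda(q+1),\quad E=A(q)-\Lambda,\quad D=\gamma q-E .$$
Both $E$ and $D$ are positive, and $A(y)-A(y-1)=2\Lambda(q+1-y)$. With $w_1(k,0)=0$, define
$$\gamma_{k,y}=A(y)-A(y-1)+w_1(k,y)-w_1(k,y-1),\qquad\lambda_{k,t}=D(q-t)+w_2(k,t).$$
Then $\gamma>\gamma_{k,1}>\dots>\gamma_{k,q}>0$. Let $\Pi_{k,t}$ be the concave function on $[0,\infty)$ that starts at $0$, has slope $\gamma$ on $[0,tq]$, has slopes $\gamma_{k,1},\dots,\gamma_{k,q}$ on the next $q$ unit intervals, and is constant afterwards.

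Write each $m\in\{1,\dots,q^2\}$ as $m=t'q+y$ with $1\le y\le q$. Put
$$\phi_m=Dq+Et'+A(y),\qquad M=\max_m\phi_m,\qquad\sigma_m=M-\phi_m+w_3(y,t')\ge0,$$
and let $\sigma_0=0$. We compare $V=\lambda_{k,t}+\Pi_{k,t}(m)$ with $\phi_m$.

- If $t=t'$, then $V=\phi_m+w_1(k,y)+w_2(k,t)$.
- If $t>t'$, then $\Pi_{k,t}(m)=\gamma m$, so $V\le Dq+Et'+\gamma y-D+W$. Since $\gamma y-D=A(q)-\gamma(q-y)-\Lambda\le A(y)-\Lambda$, we get $V\le\phi_m-\Lambda+W$.
- If $t<t'$, then $V\le Dq+Et+A(q)+2W\le Dq+Et'+\Lambda+2W$. Since $A(y)\ge2\Lambda$, we get $V\le\phi_m-\Lambda+2W$.

Thus $\sigma_m+V\le M$ whenever $t\ne t'$, and
$$\max_{m\ge1,\,k,\,t}\big(\sigma_m+\lambda_{k,t}+\Pi_{k,t}(m)\big)=M+\omega.\tag{10}$$

Next we build the tree. Let $Z=q+\max_{k,t}\lambda_{k,t}+\sum_m\sigma_m$, $N=3\gamma Z$ and $p=q^2+1$. Only the modifications listed here are allowed.

- A path $e_1,\dots,e_p$ starts at $s$. For $0\le m\le q^2$, the edge $e_{p-m}$ has length $N+\sigma_m$ and can be shortened to zero at cost $N$ per unit. Let $H$ be the length of this path.
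- Another $q$ paths start at $s$, each with $q$ edges of length $1$. The $y$-th edge of the $k$-th path can be lengthened by up to $N$ at cost $N-\gamma_{k,y}$ per unit.
- The end of the $k$-th of these paths carries leaves $z_{k,0},\dots,z_{k,q-1}$. The edge to $z_{k,t}$ has length $\lambda_{k,t}$ and can be lengthened by up to $tqN$ at cost $N-\gamma$ per unit.

We have $q+\lambda_{k,t}<N$. So the first path is the spine, and all indices $0,\dots,p-1$ are active. Every path $P_z$ has no edges or is an initial part of some $P_{z_{k,t}}$. Hence only the pairs $(i,z_{k,t})$ matter in Proposition 2.3.

Let $i=p-1-m$ with $m\ge1$. Then
$$h_i=mN+\sigma_0+\dots+\sigma_{m-1},\qquad C_i=N(H-h_i-N-\sigma_m),\qquad f_{S_i}=\langle h_i,N\rangle.$$
The number $X=h_i-q-\lambda_{k,t}$ lies in $[0,h_i]$. Merging the pieces by slope shows that $(f_{S_i}\,\square\,g_{z_{k,t}})(X)=NX-N\,\Pi_{k,t}(X/N)$. By (5),
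$$\mu(i,z_{k,t})/N=H-N-q-\big(\sigma_m+\lambda_{k,t}+\Pi_{k,t}(X/N)\big).$$
The remaining index $i=p-1$ has $C_i/N=H-N$ and is therefore never optimal.

Since $|X-mN|\le Z$ and $\Pi_{k,t}$ is $\gamma$-Lipschitz, $\Pi_{k,t}(X/N)$ differs from $\Pi_{k,t}(m)$ by at most $1/3$. By (10), $\omega$ is the integer nearest to $H-N-q-M-\mathrm{OPT}/N$. ∎

Taking $W=1$ and three copies of an adjacency matrix, we have $\omega=3$ exactly when the graph contains a triangle. This gives the following consequence.

**Corollary 6.7** *Let $0<\varepsilon\le\frac12$. An $O(n^{3/2-\varepsilon})$ time algorithm for the general inverse vertex 1-center location problem on trees detects triangles in $q$-vertex graphs in $O(q^{3-2\varepsilon})$ time, through a combinatorial reduction.*

Here "combinatorial" has its customary informal meaning, which excludes algebraic fast matrix multiplication. By Vassilevska Williams and Williams [18], a truly subcubic combinatorial algorithm for triangle detection would give one for Boolean matrix multiplication. The combinatorial Boolean matrix multiplication conjecture asserts that none exists; see [10] for a recent upper bound. Under this conjecture, the exponent $3/2$ of Algorithm 2 is optimal among combinatorial algorithms.

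The reduction does not exclude a smaller exponent by algebraic methods. Indeed, Alman and Vassilevska Williams [5] have recently broken the cubic barrier for weighted triangle problems and all-pairs shortest paths with polynomially bounded integer weights.

## 7 Concluding remarks

On unweighted trees, the inverse absolute 1-center location problem has complexity $\Theta(n\log n)$ in the algebraic computation tree model. Neither arbitrary cost coefficients nor topology changes make it asymptotically harder. The vertex problem has the same complexity as long as all lengths stay positive. Once edges can be contracted, it encodes the heaviest triangle problem, and our algorithm takes $n^{3/2+o(1)}$ time.

Three questions remain open: whether algebraic methods can lower the exponent $3/2$, whether the factor $\sqrt{\alpha(\rho)}$ in Theorem 6.5 can be removed, and whether comparable bounds hold for trees with unequal vertex weights.

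## References

[1] A. Aggarwal, M.M. Klawe, S. Moran, P. Shor and R. Wilber, Geometric applications of a matrix-searching algorithm, *Algorithmica* 2 (1987), 195–208.

[2] B. Alizadeh and R.E. Burkard, Combinatorial algorithms for inverse absolute and vertex 1-center location problems on trees, *Networks* 58 (2011), 190–200. Numbering follows Report 2009-9, Graz University of Technology.

[3] B. Alizadeh and R.E. Burkard, Uniform-cost inverse absolute and vertex center location problems with edge length variations on trees, *Discrete Applied Mathematics* 159 (2011), 706–716.

[4] B. Alizadeh, R.E. Burkard and U. Pferschy, Inverse 1-center location problems with edge length augmentation on trees, *Computing* 86 (2009), 331–343.

[5] J. Alman and V. Vassilevska Williams, Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783, 2026.

[6] M. Ben-Or, Lower bounds for algebraic computation trees, *Proc. 15th ACM Symposium on Theory of Computing*, 1983, 80–86.

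[7] H. Booth and R.E. Tarjan, Finding the minimum-cost maximum flow in a series-parallel network, *Journal of Algorithms* 15 (1993), 416–446.

[8] M.R. Brown and R.E. Tarjan, A fast merging algorithm, *Journal of the ACM* 26 (1979), 211–226.

[9] M.C. Cai, X.G. Yang and J.Z. Zhang, The complexity analysis of the inverse center location problem, *Journal of Global Optimization* 15 (1999), 213–218.

[10] P. Cui, Y. Liu and D.P. Woodruff, Combinatorial Boolean matrix multiplication in $n^3/2^{\Omega(\sqrt{\log n})}$ time, arXiv:2611.06717, 2026.

[11] J.R. Driscoll, N. Sarnak, D.D. Sleator and R.E. Tarjan, Making data structures persistent, *Journal of Computer and System Sciences* 38 (1989), 86–124.

[12] E. Gassner, The inverse 1-maxian problem with edge length modification, *Journal of Combinatorial Optimization* 16 (2008), 50–67.

[13] G.Y. Handler, Minimax location of a facility in an undirected tree graph, *Transportation Science* 7 (1973), 287–293.

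[14] S. Hart and M. Sharir, Nonlinearity of Davenport–Schinzel sequences and of generalized path compression schemes, *Combinatorica* 6 (1986), 151–177.

[15] J. Hershberger, Finding the upper envelope of $n$ line segments in $O(n\log n)$ time, *Information Processing Letters* 33 (1989), 169–174.

[16] N. Megiddo, Linear-time algorithms for linear programming in $\mathbb R^3$ and related problems, *SIAM Journal on Computing* 12 (1983), 759–776.

[17] K.T. Nguyen and A.R. Sepasian, The inverse 1-center problem on trees with variable edge lengths under Chebyshev norm and Hamming distance, *Journal of Combinatorial Optimization* 32 (2016), 872–884.

[18] V. Vassilevska Williams and R.R. Williams, Subcubic equivalences between path, matrix, and triangle problems, *Journal of the ACM* 65 (2018), Article 27.

[19] X. Yang and J. Zhang, Inverse center location problem on a tree, *Journal of Systems Science and Complexity* 21 (2008), 651–664.
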